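\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vt}{\vartheta}
\newcommand{\AR}{\pi^{\rm AR}}
\newcommand{\LI}{L^{\rm I}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
{\large\textbf{A SHORT PROOF OF PROPRIETY FOR APPROXIMATE\\ REFERENCE PRIORS AND POSTERIORS}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

{\small
\begin{center}\textbf{Abstract}\end{center}

\noindent
Approximate reference priors offer an inexpensive default Bayesian analysis of Gaussian random fields. Their use rests on a theorem of De Oliveira and Han, which bounds the marginal prior of the range parameter and establishes that the joint posterior is proper. This note proves that theorem by two averaging arguments. The prior is proportional to the standard deviation of certain averages of derivatives of the log spectral density, which bounds it for all mean functions with an intercept at once. The integrated likelihood averages to one over the directions of the residual vector, which makes the posterior proper with probability one. No asymptotic expansion of the correlation matrix is used, so one of the two original assumptions is removed, and the bound on the prior is explicit.
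}

\section{Introduction}

Default priors for geostatistical models are usually improper, so the existence of the posterior has to be proved. Berger, De Oliveira and Sans\'o (2001) derived the reference prior for isotropic Gaussian random fields with an unknown range parameter, and proved posterior propriety for non--smooth correlation functions. Mur\'e (2021) supplied the proof for smooth ones. De Oliveira and Han (2022) used a spectral approximation to construct a much cheaper prior, and Han and De Oliveira (2024) extended the construction to Mat\'ern fields of unknown smoothness.

The main theoretical result of De Oliveira and Han (2022) is their Theorem 2, on the propriety of the approximate prior and posterior. Their proof, the only one I know of, has three stages. For a constant mean, the prior is expanded in pairwise differences, which are bounded through ratios of fourfold sums. A general mean is then reduced to a constant one using an identity of Chipman, properties of the entries of an oblique projection, and the Cauchy--Schwarz and Sedrakyan inequalities. Finally, the integrated likelihood is bounded by quoting the asymptotic analyses of Berger et al.\ (2001) for non--smooth fields and of Mur\'e (2021) for smooth fields.

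In this note, the first two stages are replaced by the fact that an average of numbers in an interval stays in that interval. The third is replaced by the formula for the volume of an ellipsoid and Tonelli's theorem. The proof takes less than a page and has no lemmas or cases. A separate proposition and two examples, none of which enters that proof, describe the data for which propriety can fail.

The ingredients have precedents. De Oliveira and Han (2022) observed that their prior is a standard deviation when the mean is constant. Mur\'e (2021; Lemma 12 of the 2018 preprint) bounded the exact reference prior by the width of a two--sided matrix inequality, and the eigenvalue step below is a form of that idea. The integrated likelihood is the angular Gaussian density of the normalized residuals (King, 1980; Tyler, 1987), an instance of the link between right Haar priors and maximal invariants (Berger, Pericchi and Varshavsky, 1998). The contribution here is to show that these elementary facts suffice for the whole theorem.

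\subsection{The Data and Model}

Let $z\in\R^n$ collect the values of an isotropic Gaussian random field at distinct locations $s_1,\ldots,s_n\in\R^2$. The field has mean $\sum_{j=1}^p\beta_jg_j(s)$ and spectral density $\sigma^2f_\vt(\omega)$, with $\beta\in\R^p$, $\sigma^2>0$ and $\vt>0$ unknown. Then $z\sim{\rm N}(X\beta,\sigma^2\Sigma_\vt)$, where $X=(g_j(s_i))$ is assumed to have rank $p<n$, and
\begin{equation}\label{eq:form}
c^\top\Sigma_\vt c=\int_{\R^2}|\hat c(\omega)|^2f_\vt(\omega)\,d\omega,
\qquad \hat c(\omega):=\sum_{j=1}^nc_j\exp({\rm i}\,\omega^\top s_j),\quad c\in\R^n .
\end{equation}
For $c\ne0$ the analytic function $\hat c$ vanishes only on a null set, so $\Sigma_\vt$ is positive definite. The leading example is the Mat\'ern family with known smoothness $\nu>0$,
\begin{equation}\label{eq:matern}
f_\vt(\omega)=\frac{\nu}{\pi}\,\frac{u(\vt)^\nu}{(\|\omega\|^2+u(\vt))^{\nu+1}},\qquad u(\vt)=\frac{4\nu}{\vt^2}.
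\end{equation}

\section{Approximate Reference Priors}

\subsection{Integrated Likelihood}

Consider a prior of the form $\pi(\beta,\sigma^2,\vt)=\pi(\vt)/\sigma^2$. Put $m=n-p$, let $W$ be an $n\times m$ matrix with orthonormal columns and $X^\top W=0$, and write $y=W^\top z$ and $\Sigma^W_\vt=W^\top\Sigma_\vt W$. Up to a constant, integrating the likelihood over $\beta$ integrates out the component of $z$ in the column space of $X$, and leaves the ${\rm N}(0,\sigma^2\Sigma_\vt^W)$ density of $y$. Integrating this against $d\sigma^2/\sigma^2$ gives a constant multiple of the familiar integrated likelihood
\begin{equation}\label{eq:lik}
\LI(\vt;y)=|\Sigma^W_\vt|^{-1/2}\big(y^\top(\Sigma_\vt^W)^{-1}y\big)^{-m/2}.
\end{equation}
Propriety of the posterior therefore means that
\begin{equation}\label{eq:norm}
N(y):=\int_0^\infty \LI(\vt;y)\,\pi(\vt)\,d\vt<\infty .
\end{equation}

\subsection{Definition of the Prior}

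The following construction is due to De Oliveira and Han (2022). Fix $\Delta>0$, positive even integers $M_1,M_2$ with $M:=M_1M_2>p$, and a truncation level $T\in\mathbb N$. Let $L_1$ be the orthogonal $M\times M$ matrix whose columns are the real Fourier basis of the auxiliary grid $\{\Delta,\ldots,M_1\Delta\}\times\{\Delta,\ldots,M_2\Delta\}$. Index the columns by $0,\ldots,M-1$. Column $0$ is constant and has frequency $\omega_0=0$. Column $j\ge1$ is a normalized cosine or sine whose frequency $\omega_j$ is a non--zero point of $[-\pi/\Delta,\pi/\Delta]^2$ of the form $\frac{2\pi}{\Delta}(m_1/M_1,m_2/M_2)$, with $m_1,m_2$ integers. The retained aliases of $\omega_j$ form the set
\[
\Omega_j=\Big\{\omega_j+\frac{2\pi}{\Delta}\,l\;:\;l\in\mathbb Z^2,\ |l_1|,|l_2|\le T\Big\}.
\]
Let $\tilde X$ be the $M\times p$ matrix of covariates on the grid, and define
\begin{gather*}
X_1=L_1^\top\tilde X,\qquad
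\Lambda_\vt=\Big(\frac{2\pi}{\Delta}\Big)^2{\rm diag}\Big(\sum_{\omega\in\Omega_j}f_\vt(\omega):j=0,\ldots,M-1\Big),\\
Q_\vt=\Lambda_\vt^{-1}-\Lambda_\vt^{-1}X_1(X_1^\top\Lambda_\vt^{-1}X_1)^{-1}X_1^\top\Lambda_\vt^{-1}.
\end{gather*}
The construction presupposes that $X_1$ has rank $p$ and that $\Lambda_\vt$ is non--singular. The approximate reference prior is $\AR(\vt)/\sigma^2$, where
\begin{equation}\label{eq:prior}
\AR(\vt)=\Big\{\tr\big[(\Lambda_\vt'Q_\vt)^2\big]-\frac1{M-p}\big[\tr(\Lambda_\vt'Q_\vt)\big]^2\Big\}^{1/2}
\end{equation}
and primes denote derivatives with respect to $\vt$.

\section{Propriety}\label{sec:propriety}

Only the first assumption of De Oliveira and Han (2022) is needed:
\begin{enumerate}
\item[(A1)] Each $f_\vt$ integrates to one and can be written as
\[
f_\vt(\omega)=\frac{h_1(\omega)h_2(\vt)}{(\|\omega\|^2+u(\vt))^a},
\]
with $a$ constant, $h_1\ge0$ continuous, and $h_2,u>0$ continuously differentiable. Also, $f_\vt(\omega)\to0$ as $\vt\to0^+$.
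\end{enumerate}
Let $r$ and $R$ be the smallest and largest values of $\|\omega\|^2$ on the finite set $\Omega_1\cup\cdots\cup\Omega_{M-1}$. This set does not contain the origin, so $r>0$.

\begin{thm}[Propriety]\label{thm:main}
Suppose that $g_1\equiv1$ and that (A1) holds.

(a) The function $\AR$ is continuous, and for every $\vt>0$
\begin{equation}\label{eq:bound}
\AR(\vt)\le\frac{\sqrt{M-p}}{2}\,|a\,u'(\vt)|\Big(\frac1{r+u(\vt)}-\frac1{R+u(\vt)}\Big)
\le C\min\Big\{|u'(\vt)|,\frac{|u'(\vt)|}{u^2(\vt)}\Big\},
\end{equation}
with $C$ free of $\vt$. In particular, $\AR$ is proper if this minimum is integrable on $(0,\infty)$.

(b) Whenever $\AR$ is proper, the approximate reference posterior of $(\beta,\sigma^2,\vt)$ is proper for all $z$ outside a Lebesgue null set, and so with probability one under every value of the parameters.
\end{thm}

\noindent\emph{Proof.} Given in the Appendix.

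\medskip

For the usual models the null set can be located.

\begin{proposition}[Exceptional Data]\label{prop:exc}
Suppose that $g_1\equiv1$ and that (A1) holds.

(a) If for some $\kappa\ge0$ the ratio $h_1(\omega)/\|\omega\|^\kappa$ is bounded away from $0$ and $\infty$ near the origin, then $\LI(\cdot\,;W^\top z)$ is bounded for every $z$ outside a hyperplane.

(b) If $\int_{\|\omega\|\le1}\|\omega\|^{2-2a}h_1(\omega)\,d\omega<\infty$, then it is bounded for every $z$ outside the column space of $X$.
\end{proposition}

\noindent\emph{Proof.} Given in the Appendix.

\begin{cor}[Mat\'ern Family]
For the family (\ref{eq:matern}) and any mean function with an intercept, $\AR(\vt)=O(\min\{\vt,\vt^{-3}\})$ and
\[
\int_0^\infty\AR(\vt)\,d\vt\le\frac{\nu+1}{2}\sqrt{M-p}\;\log\frac Rr .
\]
The posterior is proper for all $z$ outside a hyperplane, and for all $z$ outside the column space of $X$ when $\nu<1$.
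\end{cor}

\begin{proof}
Here $a=\nu+1$, $|u'|=8\nu/\vt^3$ and $|u'|/u^2=\vt/(2\nu)$. Since $u$ is monotone, the first bound in (\ref{eq:bound}) can be integrated with $u$ as the variable. Since $h_1$ is constant, Proposition \ref{prop:exc}(a) applies for all $\nu$, and Proposition \ref{prop:exc}(b) for $\nu<1$.
\end{proof}

\textbf{Discussion}. Theorem \ref{thm:main} is Theorem 2 of De Oliveira and Han (2022), with an explicit bound in (a) and without their assumption (A2), an expansion of $\Sigma_\vt$ as $\vt\to\infty$, in (b). Their statement of (b) leaves two conditions implicit, both of which enter their proof. One is the propriety of $\AR$, which they take from (a). The other is the exclusion of a set of data of probability zero, which comes with the likelihood bound of Mur\'e (2021) and is mentioned in their Section 2.1. The examples below show that (b) is false if either condition is omitted.

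For the Mat\'ern family, the results they quote exclude a hyperplane when $\nu\ge1$ and the column space of $X$ when $\nu<1$. The corollary recovers both conclusions. Proposition \ref{prop:exc}(a) also covers every model with $h_1(0)>0$, and every model in which $h_1$ is a rational function of $\|\omega\|^2$. For an $h_1$ that meets neither condition of the proposition, I claim only that the exceptional set is null.

\section{Examples}

Both examples have a constant mean, a spectral density of the form in (\ref{eq:matern}), and $M_1\ge2(2T+1)$. With a constant mean, $Q_\vt$ is $\Lambda_\vt^{-1}$ with its leading entry replaced by zero. Hence $\AR=|u'|\rho(u)$, where
\[
\rho(t)^2=a^2\sum_{j=1}^{M-1}\big(b_j(t)-\bar b(t)\big)^2,\qquad
b_j(t)=\frac{\sum_{\omega\in\Omega_j}(\|\omega\|^2+t)^{-a-1}}{\sum_{\omega\in\Omega_j}(\|\omega\|^2+t)^{-a}},
\]
and $\bar b$ is the mean of $b_1,\ldots,b_{M-1}$. The function $\rho$ is continuous on $[0,\infty)$. At the frequency $(\pi/\Delta,\pi/\Delta)$ we have $b_j(0)\le\Delta^2/(2\pi^2)$. At $(2\pi/(\Delta M_1),0)$ the alias with $l=0$ gives the largest of the $(2T+1)^2$ terms in each sum, so $b_j(0)\ge(\Delta M_1/2\pi)^2/(2T+1)^2\ge\Delta^2/\pi^2$. Thus $\rho(0)>0$.

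Rescaling $\Sigma^W_\vt$ does not change (\ref{eq:lik}), so it may be replaced there by the symmetric matrix $A_u$ defined by
\[
x^\top A_ux=\int_{\R^2}|\hat c(\omega)|^2(\|\omega\|^2+u)^{-\nu-1}d\omega,\qquad c=Wx .
\]
Note that $\hat c(0)=0$, and that this form increases as $u$ decreases.

\medskip

\textbf{An improper marginal prior}. Take $\nu=1/2$ and replace $u$ by $u(\vt)=(2+\sin\vt)/\vt$. Then (A1) holds, and $u\to0$ as $\vt\to\infty$, so $\Sigma_\vt$ has the usual Mat\'ern expansion in terms of $u$. Since $\hat c(\omega)=O(\min\{1,\|\omega\|\})$, the matrix $A_u$ has a finite positive definite limit as $u\to0$. So $\LI$ stays away from zero for large $\vt$, while $\int_1^\infty|u'|\,d\vt=\infty$. The posterior is improper for every $z$.

\medskip

\textbf{Exceptional data}. Take the Mat\'ern family with $\nu=3/2$ and $n\ge7$ non--collinear locations. Let $z_i$ be the first coordinate of $s_i$, so that $z$ is outside the column space of $X$. With $d=\sum_ic_is_i$ we have $|\hat c(\omega)|^2=(\omega^\top d)^2+O(\|c\|^2\min\{\|\omega\|^4,\|\omega\|^2\})$. Integrating gives
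\[
x^\top A_ux=C_0\,u^{-1/2}\|d\|^2+O(\|x\|^2)\qquad\text{as }u\to0,
\]
with $C_0>0$. The leading form has rank at most two, so $|A_u|=O(u^{-1})$. Also, $\|x\|^2=O(x^\top A_ux)$ by monotonicity, so $(x^\top y)^2\le\|d\|^2=O(u^{1/2}x^\top A_ux)$ uniformly in $x$. Taking $x=A_u^{-1}y$ gives $y^\top A_u^{-1}y=O(u^{1/2})$. For large $\vt$, the integrand in (\ref{eq:norm}) is therefore at least a positive multiple of $\vt^{(n-3)/2}\vt^{-3}\ge\vt^{-1}$, and the posterior is improper.

\section{Conclusions}

The propriety theorem for approximate reference priors has two independent sources. The intercept removes the zero frequency, and on the remaining frequencies the derivative of the log spectral density varies little enough to give the bound on the prior. Posterior propriety then follows from a normalization identity that holds for every positive definite correlation matrix. This second step does not involve (A1), so it applies unchanged to any proper prior on range, smoothness, nugget or anisotropy parameters. It does not settle the case of exact reference priors, whose marginals may be improper.

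\section*{Appendix: Proofs of the Results in Section \ref{sec:propriety}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
(a) Continuity is clear from (\ref{eq:prior}). Fix $\vt$, omit it from the notation, and put $\Gamma=\Lambda^{-1}\Lambda'={\rm diag}(\gamma_0,\ldots,\gamma_{M-1})$. The matrix $\Lambda^{1/2}Q\Lambda^{1/2}$ is the orthogonal projection onto the orthogonal complement of the columns of $\Lambda^{-1/2}X_1$. Write it as $UU^\top$, where $U$ has $M-p$ orthonormal columns. Then $\Lambda'Q=\Lambda^{1/2}\Gamma UU^\top\Lambda^{-1/2}$, and cyclicity of the trace turns (\ref{eq:prior}) into
\begin{equation}\label{eq:var}
(\AR)^2=\sum_{i=1}^{M-p}(\lambda_i-\bar\lambda)^2,
\end{equation}
where the $\lambda_i$ are the eigenvalues of $U^\top\Gamma U$ and $\bar\lambda$ is their mean.

Each $\lambda_i$ equals $\sum_jv_j^2\gamma_j$ for some unit vector $v$ in the column space of $U$. Because of the intercept, the first column of $\Lambda^{-1/2}X_1$ is a non--zero multiple of $(1,0,\ldots,0)^\top$, so $v_0=0$. Thus $\lambda_i$ is a weighted average of $\gamma_1,\ldots,\gamma_{M-1}$. In turn, $\gamma_j=\sum_{\Omega_j}f'(\omega)\big/\sum_{\Omega_j}f(\omega)$ is the average, with weights $f(\omega)$, of the numbers
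\[
\frac{h_2'}{h_2}-\frac{a\,u'}{\|\omega\|^2+u},\qquad\omega\in\Omega_j .
\]
For $j\ge1$ all these numbers lie in one interval of length
\[
\delta=|au'|\Big(\frac1{r+u}-\frac1{R+u}\Big)=\frac{|au'|(R-r)}{(r+u)(R+u)},
\]
and hence so do the $\lambda_i$. Replacing $\bar\lambda$ by the midpoint of the interval cannot decrease the sum (\ref{eq:var}), so that sum is at most $(M-p)\delta^2/4$. This is the first inequality in (\ref{eq:bound}). The second follows from $(r+u)(R+u)\ge\max\{rR,u^2\}$.

\medskip

(b) Let $\mu$ be the uniform probability measure on the unit sphere of $\R^m$. The ellipsoid $\{x:x^\top(\Sigma_\vt^W)^{-1}x\le1\}$ has $|\Sigma_\vt^W|^{1/2}$ times the volume of the unit ball. In polar coordinates, the same ratio is the $\mu$--average of the $m$th power of its radius, and its radius in direction $y$ is $(y^\top(\Sigma^W_\vt)^{-1}y)^{-1/2}$. By (\ref{eq:lik}), this says that
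\[
\int\LI(\vt;y)\,\mu(dy)=1\qquad\text{for every }\vt .
\]
Tonelli's theorem now gives $\int N(y)\,\mu(dy)=\int_0^\infty\AR(\vt)\,d\vt<\infty$, so $N$ is finite in almost every direction. Since $N(ty)=t^{-m}N(y)$ for $t>0$ and $W^\top$ maps $\R^n$ onto $\R^m$, it follows that $N(W^\top z)<\infty$ for almost every $z$.
\end{proof}

\bigskip

The remaining proof concerns only the location of the null set. Its first step, a comparison with the smallest eigenvalue, follows Mur\'e (2021). The comparison is then verified in the frequency domain, as is customary for kernel matrices (Schaback, 1995). The role of polynomials in the limit of large range is studied in detail by Barthelm\'e and Usevich (2021).

\begin{proof}[\textbf{Proof of Proposition \ref{prop:exc}}]
Call $c$ a contrast if $X^\top c=0$. Suppose a unit contrast $w$ satisfies
\begin{equation}\label{eq:compare}
w^\top\Sigma_\vt w\le C\,c^\top\Sigma_\vt c\qquad\text{for all $\vt$ and all unit contrasts $c$.}
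\end{equation}
Let $\lambda$ be the smallest eigenvalue of $\Sigma^W_\vt$. Then $|\Sigma_\vt^W|\ge\lambda^m$, and the Cauchy--Schwarz inequality gives $(w^\top z)^2\le C\lambda\,y^\top(\Sigma_\vt^W)^{-1}y$. Hence $\LI(\vt;y)\le C^{m/2}|w^\top z|^{-m}$. It suffices to prove (\ref{eq:compare}) for one $w$ in (a), and for every $w$ in (b).

Two facts serve both parts. First, $a>0$. Otherwise, fix $\omega\neq0$ with $h_1(\omega)>0$ and integrate over $x$ the inequality
$f_\vt(x)\le f_\vt(\omega)h_1(x)(1+\|x\|^2/\|\omega\|^2)^{-a}/h_1(\omega)$.
This bounds $f_\vt(\omega)$ away from zero uniformly in $\vt$, contrary to (A1).

Second, the mean of $|\hat c|^2$ on the circle of radius $t$ is $\sum_{i,j}c_ic_jJ_0(t\|s_i-s_j\|)$, where $J_0$ is the Bessel function. This tends to $1$ as $t\to\infty$, uniformly over unit vectors $c$, so it lies in $[1/2,2]$ for all $t\ge t_1$, say. Hence, for any non--negative radial weight on $\{\|\omega\|>t_1\}$, the integral of $|\hat w|^2$ is at most four times that of $|\hat c|^2$. By isotropy $h_1$ is radial. Put
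\[
E_t(c)=\int_{\|\omega\|\le t}|\hat c(\omega)|^2h_1(\omega)\,d\omega .
\]

(a) By (\ref{eq:form}) and Tonelli's theorem, $c^\top\Sigma_\vt c=h_2\int_0^\infty2at(t^2+u)^{-a-1}E_t(c)\,dt$. So it is enough to bound $E_t(w)/E_t(c)$ uniformly in $t$ and in the unit contrast $c$.

The spaces of contrasts for which $\hat c$ vanishes to order at least $k$ at the origin decrease with $k$, and intersect in $\{0\}$ by analyticity. So there is a largest order $k$ attained by a unit contrast; let $w$ attain it. The linear map sending a contrast $c$ to the Taylor polynomial of $\hat c$ of degree $k$ is then injective. Consequently there is $\epsilon>0$ such that, for unit contrasts $c$ and $t\le1$, the function $x\mapsto\hat c(tx)$ on the unit disc is a polynomial of degree at most $k$ with a coefficient of modulus at least $\epsilon t^k$, plus a uniform error $O(t^{k+1})$. All norms on these polynomials are equivalent, including that of $L^2(\|x\|^\kappa dx)$ on the disc. Substituting $\omega=tx$, we obtain $t_0,\epsilon',C'>0$ with
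\[
E_t(c)\ge\epsilon't^{2k+\kappa+2},\qquad E_t(w)\le C't^{2k+\kappa+2}\qquad\text{for }t\le t_0 .
\]
For $t>t_0$, the quantity $E_t(c)\ge E_{t_0}(c)$ is bounded away from zero, and $E_t(w)\le E_{t_1}(w)+4E_t(c)$. The ratio is bounded in both ranges.

(b) Enlarge $t_1$ so that $h_1$ is positive somewhere in the disc $\|\omega\|<t_1$. Then $E_{t_1}(c)$ is bounded away from zero over unit vectors $c$. On this disc
\[
1\le\Big(\frac{t_1^2+u}{\|\omega\|^2+u}\Big)^a\le\Big(\frac{t_1}{\|\omega\|}\Big)^{2a},
\]
and $|\hat w(\omega)|^2=O(\|\omega\|^2)$ for every contrast $w$ because of the intercept. After division by $h_2(t_1^2+u)^{-a}$, the disc therefore contributes a bounded amount to $w^\top\Sigma_\vt w$, and at least $E_{t_1}(c)$ to $c^\top\Sigma_\vt c$. Outside the disc the ratio of the two contributions is at most four. This proves (\ref{eq:compare}).
\end{proof}

\section*{References}
{\small
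\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Barthelm\'e, S. and Usevich, K. (2021), Spectral Properties of Kernel Matrices in the Flat Limit, \emph{SIAM Journal on Matrix Analysis and Applications}, 42, 17--57.

Berger, J.O., De Oliveira, V. and Sans\'o, B. (2001), Objective Bayesian Analysis of Spatially Correlated Data, \emph{Journal of the American Statistical Association}, 96, 1361--1374.

Berger, J.O., Pericchi, L.R. and Varshavsky, J.A. (1998), Bayes Factors and Marginal Distributions in Invariant Situations, \emph{Sankhy\=a A}, 60, 307--321.

De Oliveira, V. and Han, Z. (2022), Approximate Reference Priors for Gaussian Random Fields, arXiv:2201.10993.

Han, Z. and De Oliveira, V. (2024), Default Priors for the Smoothness Parameter in Gaussian Mat\'ern Random Fields, \emph{Bayesian Analysis}, doi:10.1214/24-BA1431.

King, M.L. (1980), Robust Tests for Spherical Symmetry and Their Application to Least Squares Regression, \emph{The Annals of Statistics}, 8, 1265--1271.

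Mur\'e, J. (2021), Propriety of the Reference Posterior Distribution in Gaussian Process Modeling, \emph{The Annals of Statistics}, 49, 2356--2377. Preprint (2018): arXiv:1805.08992.

Schaback, R. (1995), Error Estimates and Condition Numbers for Radial Basis Function Interpolation, \emph{Advances in Computational Mathematics}, 3, 251--264.

Tyler, D.E. (1987), Statistical Analysis for the Angular Central Gaussian Distribution on the Sphere, \emph{Biometrika}, 74, 579--589.
\par}

\end{document}
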